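# THE MAXIMAL ORDER OF MATRIX-FREE ULM-NEWTON-LIKE METHODS BUILT FROM CONSTANT COEFFICIENT SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods of Moser and Ulm avoid inverting the derivative at the price of carrying an operator from step to step. We ask whether functions can be carried instead. Consider the periodic problem $P(D)u=g(u)+f$, where $P$ is a nonconstant polynomial without integer zeros and $g$ vanishes to order $r\ge2$ at zero. We study the order, as $f\to0$, of all methods that use analytic pointwise operations, derivatives, mean values and $s$ rounds of constant coefficient differential solves, with arbitrarily many solves in each round. The maximal order is exactly $1+(r-1)s$, which Picard's iteration attains, unless $P(D)$ is a polynomial in one, possibly complex, directional derivative. In that case it is at least $2^s$, with equality if $r=2$ and $\deg P\ge2$. For irreducible $P$ of degree at least two, a linear law holds for all constant coefficient nonlinearities involving derivatives, except those removable by formal local changes of variables. For a Schrödinger equation and bounded multipliers we also bound the error from below for data of fixed size.

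2020 *Mathematics Subject Classification.* 65J15, 65Y20, 65N35, 47J25.

*Key words and phrases.* Ulm's method; Matrix-free method; Order of convergence; Lower bound; Residue.

## 1. Introduction

This paper deals with the cost of approximating the small solution $u_*$ of the equation

$$F(u):=P(D)u-G(u)-f=0 \tag{1.1}$$

on the torus $\mathbb T^d$. Here $D=-i\nabla$, and $P$ is a nonconstant complex polynomial with no zeros in $\mathbb Z^d$. The nonlinearity is a formal series $G=\sum_{j\ge2}G_j$, where $G_j$ is a homogeneous polynomial of degree $j$ in $u$ and its derivatives, with constant coefficients. The equation is called *semilinear* if $G(u)=g(u)$ contains no derivatives.

The operator $T=P(D)^{-1}$ is diagonal in the Fourier basis and is cheap to apply. The derivative $F'(u)$ has variable coefficients, and its inversion is the expensive part of Newton's method. Ulm [14] and Moser [13] introduced iterations that avoid this inversion. They have the form

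$$u_{n+1}=u_n-B_nF(u_n),\qquad B_{n+1}=2B_n-B_nA_{n+1}B_n, \tag{1.2}$$

where $A_{n+1}=F'(u_{n+1})$ for Ulm and $A_{n+1}=F'(u_n)$ for Moser. Hald [9] gave a proof of quadratic convergence for the first choice and applied it to a problem with small divisors. Argyros and George [1] studied the local convergence of (1.2) when $A_n$ approximates $F'(u_n)$ within a multiple of the residual.

With $B_0=T$, method (1.2) inverts only a constant coefficient operator. However, $B_n$ is itself an operator. If it is stored, it becomes a dense matrix. If it is applied recursively, it costs $2^n$ applications of $T$.

For some equations a few auxiliary functions can take the place of $B_n$. Brent and Kung [4] and Bostan et al. [2] double the accuracy of power series solutions of ordinary differential equations by products and quadratures. In KAM theory, the Newton step for Lagrangian tori reduces to constant coefficient equations and needs only linear storage; see Huguet, de la Llave and Sire [10]. Is there a similar method for $-\Delta u+u=u^2+f$, or for other partial differential equations?

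We pose this as a question of maximal order, in the spirit of Kung and Traub [12]. A *round* consists of any finite number of simultaneous solves of constant coefficient differential equations, which need not be related to $P$. Analytic pointwise operations, derivatives and mean values are free. Let $q(s)$ be the largest $q$ such that some method with $s$ rounds has error of order $q$ in $f$. Precise definitions are given in Section 2.

For a semilinear equation with $g(u)=cu^r+\cdots$ and $c\ne0$, we prove that

$$q(s)=1+(r-1)s,\quad\text{unless } P(k)=p(\omega\cdot k) \tag{1.3}$$

for some $\omega\in\mathbb C^d$ and some polynomial $p$ in one variable. In the exceptional case $q(s)\ge2^s$, with equality if $r=2$ and $\deg P\ge2$. Thus the order can grow geometrically with the number of rounds exactly when (1.1) is an ordinary differential equation along one direction. Otherwise no method of this class has a higher order than Picard's iteration.

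The closest lower bound known to me is that of Jang and Ryu [11]. They show that Picard's rate is optimal for contractions among deterministic methods with access to derivatives. There the equation is unknown to the method and is chosen adversarially in high dimension. Here the equation is fixed and known, and a method may exploit any identity that it satisfies. The exceptional case shows that such identities can change the answer exponentially.

Section 2 contains the proof of (1.3), an extension to nonlinearities with derivatives when $P$ is irreducible, and an error bound for a Schrödinger equation. Section 3 contains examples, including the steady Navier–Stokes equations in the plane.

## 2. Local Convergence Analysis

Let $e_k(x)=e^{ik\cdot x}$, and let $\mathcal T$ be the algebra of complex trigonometric polynomials. Let $\mathcal W$ be the Wiener algebra, with norm $\|\sum c_ke_k\|=\sum|c_k|$. Equation (1.1) has a unique formal solution

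$$u_*(f)=\sum_{N\ge1}U_N(f),$$

where $U_N:\mathcal T\to\mathcal T$ is a homogeneous polynomial map of degree $N$. If the equation is semilinear, $g$ is holomorphic near $0$ and $\inf_{\mathbb Z^d}|P|>0$, then the series converges for small $f\in\mathcal W$, by the implicit function theorem. We call this the *convergent case*. We write $O(f^n)$ for a formal series with no terms of degree less than $n$.

A function $m:\mathbb Z^d\to\mathbb C$ defines the multiplier $m(D)e_k=m(k)e_k$. Call $m$ *admissible* if it agrees with a rational function outside the zero set of some nonzero polynomial. Call it *free* if that rational function is a polynomial. Constant coefficient solves are admissible, with any diagonal convention on the resonant modes. Derivatives and the mean value are free.

Let $\mathcal M_0$ be the smallest set of maps $\mathcal T\to\mathcal T$ that contains the identity and the scalar constants and is closed under sums, pointwise products and application of free multipliers. Let $\mathcal M_{s+1}$ be the smallest set with the same properties that contains $m(D)\varphi$ for all admissible $m$ and all $\varphi\in\mathcal M_s$. By induction, $\mathcal M_s$ contains the homogeneous components of its members, and $\mathcal M_s\circ\mathcal M_t\subseteq\mathcal M_{s+t}$.

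A *method with $s$ rounds* is a formal series $\varphi$ whose homogeneous terms belong to $\mathcal M_s$. Holomorphic pointwise operations, such as exponentials, are included through their Taylor series. The method has *order at least $q$* if $\varphi-u_*=O(f^q)$. The maximal order is therefore

$$q(s)=\min\{N:U_N\notin\mathcal M_s\},$$

with $\min\emptyset=\infty$. If $G_j=0$ for $j<r$, then each step of Picard's iteration $v_0=0$, $v_{n+1}=T(f+G(v_n))$ raises the order by at least $r-1$. Hence

$$q(s)\ge1+(r-1)s. \tag{2.1}$$

We need five auxiliary results. For frequencies $k_i$ indexed by a finite set $I$, and for $S\subseteq I$, put $k_S=\sum_{i\in S}k_i$. The coefficient of $\prod_{i\in I}a_i$ in $\varphi(\sum_{i\in I}a_ie_{k_i})$ has the form $\sigma_I(\varphi)e_{k_I}$. We call $\sigma_I(\varphi)$ the *symbol* of $\varphi$.

A family of nonempty sets is *laminar* if any two members are nested or disjoint. Its *height* is the largest number of members in a strictly increasing chain. Let $\mathcal H_s$ be the linear span of the fractions

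$$\frac{Q((k_i)_{i\in I})}{\prod_{S\in\mathcal L}Q_S(k_S)}, \tag{2.2}$$

where $Q$ and $Q_S\neq0$ are polynomials and $\mathcal L$ is a laminar family in $I$ of height at most $s$.

**Lemma 2.1.** *If $\varphi\in\mathcal M_s$, then $\sigma_I(\varphi)$ agrees with an element of $\mathcal H_s$ outside the zero set of a nonzero polynomial.*

*Proof.* We have

$$\sigma_I(\varphi\psi)=\sum_{J\subseteq I}\sigma_J(\varphi)\sigma_{I\setminus J}(\psi),\qquad \sigma_I(m(D)\varphi)=m(k_I)\sigma_I(\varphi), \tag{2.3}$$

and $\sigma_\emptyset$ is a constant. A product joins families supported on disjoint sets, so it does not increase the height. A free multiplier changes only the numerator. An admissible multiplier adds at most the set $I$ to the family. The assertion follows by induction. □

This rational function is unique, since the integer points are Zariski dense. We also call it the symbol.

Let $b_j(k_1,\dots,k_j)$ be the symbol of $G_j$. It is a symmetric polynomial, and $b_j=g^{(j)}(0)$ in the semilinear case. By (1.1), the symbols $R_I$ of $u_*$ satisfy $R_{\{i\}}=1/P(k_i)$ and

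$$R_I=\frac1{P(k_I)}\sum_{j\ge2}\ \sum_{\{J_1,\dots,J_j\}}b_j(k_{J_1},\dots,k_{J_j})R_{J_1}\cdots R_{J_j}\qquad(|I|\ge2), \tag{2.4}$$

where the inner sum runs over the partitions of $I$ into $j$ nonempty sets.

Thus $R_I$ is a sum over rooted trees with leaves labelled by $I$. We identify each vertex with the set $S$ of leaves below it. Every vertex contributes $1/P(k_S)$, and every vertex with $j\ge2$ children also contributes $b_j$. We write $R_N$ for $R_{\{1,\dots,N\}}$.

**Lemma 2.2.** *Let $\mathcal L$ be a laminar family whose indicator vectors form a basis of $\mathbb C^I$. Then each member has exactly one element lying in no smaller member, and this gives a bijection $\mathcal L\to I$. In particular, the minimal members are singletons.*

*Proof.* A member with no such element would be the disjoint union of its maximal proper submembers, contrary to independence. No element can have this property for two members. The assertion follows because $|\mathcal L|=|I|$. □

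Call $(V_0,V_1)$ a *transversal pair* if $V_0,V_1$ are irreducible components of $\{P=0\}\subset\mathbb C^d$ and one of the following holds:

(A) $V_0=V_1$, and this component is not a hyperplane;

(B) $V_0$ and $V_1$ are nonparallel hyperplanes.

A transversal pair exists unless all components are parallel hyperplanes, that is, unless $P(k)=p(\omega\cdot k)$.

In both cases there are smooth points of $V_0$ and $V_1$ with different tangent spaces. Indeed, if all tangent spaces of an irreducible hypersurface equal $\ker\omega$, then $\omega\cdot k$ is constant on it. Consequently the maps

$$V_0\times V_1\to\mathbb C^d,\qquad(\xi,\xi')\mapsto\pm\xi\pm\xi' \tag{2.5}$$

are submersions at some point and have Zariski dense images.

The next lemma is the main step.

**Lemma 2.3.** *Let $G_j=0$ for $j<r$, and let $(V_0,V_1)$ be a transversal pair. Suppose that $b_r$ does not vanish identically on*

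$$\{k_1\in V_0,\ k_1+\dots+k_r\in V_1\},$$

*nor on the set obtained by exchanging $V_0$ and $V_1$. Then $R_N\notin\mathcal H_s$ for $N=1+(r-1)s$ and every $s\ge0$. Consequently $q(s)=1+(r-1)s$.*

*Proof.* We construct a residue that vanishes on $\mathcal H_s$ but not on $R_N$.

*Step 1: the polar set.* Split $\{1,\dots,N\}$ into the group $I_0=\{1\}$ and groups $I_1,\dots,I_s$ of $r-1$ elements each. Put

$$S_j=I_0\cup\dots\cup I_j,\qquad \xi_j=k_{S_j}\qquad(0\le j\le s).$$

As linear coordinates on $\mathbb C^{dN}$, take $\xi_0,\dots,\xi_s$ together with $r-2$ of the frequencies in each of $I_1,\dots,I_s$. Call the latter coordinates *unconstrained*.

Put $V_j=V_{j\bmod2}$. Let $P_j$ be the irreducible factor of $P$ defining $V_j$, let $\mu_j\ge1$ be its multiplicity, and put $t_j=P_j(\xi_j)$. The variety

$$\mathcal Z=\{t_0=\dots=t_s=0\}$$

is a product of irreducible varieties, so it is irreducible.

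If $S=\bigcup_{j\in J}I_j$ is a nonempty union of groups, then

$$k_S=\sum_{j=0}^sc_j\xi_j,\qquad c_j=1_J(j)-1_J(j+1)\in\{0,1,-1\}. \tag{2.6}$$

The linear map $1_J\mapsto c$ is invertible. In case (A), call $S$ and $J$ *resonant* if $c$ has just one nonzero entry. In case (B), call them *resonant* if the indices of all nonzero entries have the same parity. All other nonempty sets $S$ are *nonresonant*. For resonant $S$ put $\ell_S=\sum c_jt_j$.

Let $Q_S$ be any nonzero polynomial on $\mathbb C^d$. We claim that

$$Q_S(k_S)=\begin{cases}\widetilde Q_S,&S\text{ nonresonant},\\ \ell_S^{\mu}\,\widetilde Q_S,&S\text{ resonant},\end{cases} \tag{2.7}$$

for some $\mu\ge0$ and some polynomial $\widetilde Q_S$ that does not vanish identically on $\mathcal Z$.

If $S$ is not a union of groups, then $k_S$ contains an unconstrained coordinate with coefficient $\pm1$. If $S$ is a nonresonant union of groups, then (2.5) applies to two terms of (2.6). In either case $k_S(\mathcal Z)$ is Zariski dense in $\mathbb C^d$, which proves the first line.

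For resonant $S$ in case (A), we have $k_S=\xi_j$ for some $j$, and we divide $Q_S$ by the highest possible power of $P_j$. In case (B), write $P_j(k)=\omega\cdot k-a$ for the relevant parity. Then $k_S$ maps $\mathcal Z$ onto the hyperplane $\omega\cdot k=a\sum c_j$, and

$$\omega\cdot k_S-a\sum c_j=\ell_S.$$

We divide $Q_S$ by the highest possible power of the equation of this hyperplane. This proves (2.7).

*Step 2: the residue.* Suppose that $R_N$ is a finite sum of fractions (2.2) of height at most $s$. Consider these fractions together with the tree fractions from (2.4). Since $\mathcal Z$ is irreducible, we can choose a point of $\mathcal Z$ at which all the polynomials $\widetilde Q_S$, all the gradients $\nabla P_j(\xi_j)$, and the product

$$\beta=\prod_{j=1}^sb_r\big(\xi_{j-1},(k_i)_{i\in I_j}\big)$$

are nonzero. The hypothesis on $b_r$ is used here.

Near this point, $t=(t_0,\dots,t_s)$ is part of a holomorphic coordinate system. Freeze the other coordinates. By (2.7), each fraction becomes

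$$\rho(t)=h(t)\Big/\prod_{S\in\mathcal L,\ S\text{ resonant}}\ell_S(t)^{\mu_S},$$

with $h$ holomorphic near $0$. For small $\delta>0$ define

$$\operatorname{Res}\rho=\frac1{(2\pi i)^{s+1}}\oint_{|t_j|=3^{-j}\delta}\rho(t)\prod_{j=0}^st_j^{\mu_j-1}\,dt_0\cdots dt_s.$$

No $\ell_S$ vanishes on this torus, because its first nonzero term dominates the sum of the others.

Suppose that the forms $\ell_S$ belonging to a fraction do not span all linear forms in $t$. Then they vanish on a common vector $w\ne0$. Write $h\prod t_j^{\mu_j-1}=\partial_wH$ with $H$ holomorphic near $0$. The integrand is $\partial_w(H/\prod\ell_S^{\mu_S})$, so the residue is zero.

Suppose instead that the forms span, and select a basis among them. The corresponding sets $J\subseteq\{0,\dots,s\}$ satisfy the hypothesis of Lemma 2.2. A singleton $\{j\}$ with $j\ge1$ is nonresonant, since $c_{j-1}$ and $c_j$ are both nonzero. Hence $\{0\}$ is the only minimal member. All members contain $0$, so they form a chain with cardinalities $1,\dots,s+1$.

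The set $\{0,\dots,j\}\cup\{i\}$ is also nonresonant for $i>j+1$, since $c_{i-1}$ and $c_i$ are nonzero. Hence the chain consists of the sets $\{0,\dots,j\}$. We have shown that

$$\operatorname{Res}\rho\ne0\quad\Longrightarrow\quad S_0,\dots,S_s\in\mathcal L. \tag{2.8}$$

Such a family has height at least $s+1$. The assumed representation therefore gives $\operatorname{Res}R_N=0$.

*Step 3: the trees.* In a tree with a nonzero contribution, each internal vertex has at least $r$ children. A tree with $N$ leaves thus has at most $s$ internal vertices. Exactly one such tree contains all the sets in (2.8), and its contribution is

$$\frac{\beta}{\prod_{j=0}^sP(\xi_j)\prod_{i=2}^NP(k_i)}.$$

The singletons $\{i\}$ with $i\ge2$ are nonresonant. This contribution therefore equals $h(t)/\prod t_j^{\mu_j}$ with $h(0)\ne0$. It follows that $\operatorname{Res}R_N=h(0)\ne0$, a contradiction.

The formula for $q(s)$ now follows from Lemma 2.1 and (2.1). □

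**Lemma 2.4.** *If (1.1) is semilinear and $P(k)=p(\omega\cdot k)$, then $q(s)\ge2^s$.*

*Proof.* We may assume $s\ge1$. Put $q=2^s$, and write $\equiv$ for equality modulo $O(f^q)$. The operator $\partial=\omega\cdot D$ is a derivation of $\mathcal T$. The vector $y=(u_*,\partial u_*,\dots,\partial^{\deg p-1}u_*)^T$ satisfies

$$\partial y=\mathbf A_1y+(g(y_1)+f)\mathbf e,$$

where $\mathbf A_1$ is the companion matrix of $p$ and $\mathbf e$ is a constant vector. No root of $p$ equals $\omega\cdot k$ with $k\in\mathbb Z^d$. In particular, no root is zero.

Let $Y(y)$ be the column of all monomials $y^\alpha$ with $0\le|\alpha|<q$. Since $y=O(f)$, the product rule gives

$$\partial Y\equiv(\mathbf A+f\mathbf E)Y \tag{2.9}$$

with constant matrices $\mathbf A,\mathbf E$. The row of $\mathbf A$ with $\alpha=0$ vanishes, and the row $\alpha$ involves only monomials of degree at least $|\alpha|$. Write $Y(y)=Y_0+\iota y+\cdots$, where $\iota$ is a coordinate inclusion and the dots denote higher powers of $y$. Then

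$$\mathbf AY_0=0,\qquad\mathbf A\iota=\iota\mathbf A_1. \tag{2.10}$$

Let $\mathbf A=\Lambda+Z_0$ be the decomposition into commuting semisimple and nilpotent parts. On matrices over $\mathcal T$, define the derivation $\mathcal DX=\partial X-[\Lambda,X]$. In an eigenbasis of $\Lambda$, it acts on the entries by the multipliers $\omega\cdot k-\lambda_i+\lambda_j$.

Let $\mathcal D^{-1}$ act by their reciprocals where they are nonzero, and by zero elsewhere. Let $\Pi=I-\mathcal D\mathcal D^{-1}$ be the projection onto $\ker\mathcal D$. The projection $\Pi$ and all powers of $\mathcal D^{-1}$ consist of admissible multipliers.

We construct matrices

$$\Phi_n=I+O(f),\qquad Z_n=Z_0+O(f),\qquad E_n=O(f^{2^n}),$$

with entries in $\mathcal M_n$, such that $\mathcal DZ_n=0$ and, as operators,

$$(\partial-\mathbf A-f\mathbf E)\Phi_n\equiv\Phi_n(\partial-\Lambda-Z_n-E_n). \tag{2.11}$$

Start with $\Phi_0=I$ and $E_0=f\mathbf E$. Given the matrices at step $n$, put

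$$X=\sum_{j\ge0}(\operatorname{ad}Z_n)^j\mathcal D^{-j-1}E_n.$$

This sum is finite modulo $O(f^q)$, because $\operatorname{ad}Z_0$ is nilpotent. All the multipliers are applied to $E_n$, so the truncated $X$ has entries in $\mathcal M_{n+1}$. Since $\operatorname{ad}Z_n$ commutes with $\mathcal D$, we obtain

$$[\partial-\Lambda-Z_n,X]\equiv E_n-\Pi E_n.$$

It follows that (2.11) holds at step $n+1$ with

$$\Phi_{n+1}=\Phi_n(I+X),\quad Z_{n+1}=Z_n+\Pi E_n,\quad E_{n+1}=(I+X)^{-1}(E_nX-X\,\Pi E_n).$$

The inverse is a finite geometric sum modulo $O(f^q)$, and $E_{n+1}=O(f^{2^{n+1}})$.

At step $s$ we have $E_s\equiv0$. By (2.9) and (2.11), the vector $W=\Phi_s^{-1}Y$ satisfies $(\partial-\Lambda)W\equiv Z_sW$. The operators on the two sides commute, so

$$(\partial-\Lambda)^jW\equiv Z_s^jW\equiv0$$

for large $j$. Let $\Pi_*$ be the spectral projection of $\Lambda$ associated with the roots of $p$. The operator $\partial-\Lambda$ is injective on trigonometric polynomials with values in the range of $\Pi_*$. Hence $\Pi_*W\equiv0$, and

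$$y\equiv H(y):=y-\iota^T\Pi_*\Phi_s^{-1}Y(y).$$

By (2.10), $\Pi_*Y_0=0$ and $\Pi_*\iota=\iota$. Thus $H$ is a polynomial in $y$ with coefficients in $\mathcal M_s$, and its constant and linear coefficients are $O(f)$.

The pointwise iteration $y^{(j+1)}=H(y^{(j)})$, $y^{(0)}=0$, gains one degree at each step and uses no further round. Therefore $U_1,\dots,U_{q-1}\in\mathcal M_s$. □

**Lemma 2.5.** *Under the hypotheses of Lemma 2.4, suppose that $g''(0)\ne0$ and $\deg p\ge2$. Then $R_N\notin\mathcal H_s$ for $N=2^s$.*

*Proof.* Suppose otherwise. Then also $\rho_*=R_N\prod_{i\ge2}P(k_i)$ belongs to $\mathcal H_s$.

Choose $w\in\mathbb C^d$ with $\omega\cdot w=1$ and substitute $k_i=k_i^0+z_iw$. Here $k_i^0\in\ker\omega$ are chosen so that no denominator vanishes identically. All fractions become functions of $z\in\mathbb C^N$. Their denominators are products of affine forms $z_S-a$, with $S$ in a laminar family.

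*Step 1: Laplace transforms.* Suppose that the distinct affine factors $L_1,L_2,\dots$ of a denominator have dependent linear parts. After renumbering, we have either $1=\sum c_iL_i$ or $1=\sum_{i>1}c_iL_i/L_1$. Multiplying by a high power of this identity and expanding removes a factor from the denominator of each term. Repeating this, we express each fraction as a sum of fractions with independent linear parts. Their families are subfamilies of the original one.

For large $\operatorname{Re}z_i$, the function $(z_S-a)^{-\mu}$ is the Laplace transform of the measure $\theta^{\mu-1}e^{a\theta}d\theta/(\mu-1)!$ on the ray $\{\theta1_S:\theta\ge0\}$. Products correspond to convolutions, and polynomial numerators to derivatives. Each fraction is thus the transform of a unique distribution of exponential growth supported in $[0,\infty)^N$.

For a permutation $\pi$, consider the chamber

$$\tau_{\pi(1)}>\dots>\tau_{\pi(N)}>0.$$

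If a laminar family has fewer than $N$ members, then every vector $\sum\theta_S1_S$ has a zero coordinate or two equal coordinates. Indeed, each coordinate depends only on the smallest member containing its index. The corresponding distribution therefore vanishes in every chamber.

If the family has $N$ independent members, Lemma 2.2 transfers the inclusion order to a partial order $\prec$ on $\{1,\dots,N\}$. It is a *forest order*: the elements above any given element form a chain. The indicator vectors generate the cone on which $\tau\ge0$ and $\tau_i\ge\tau_j$ whenever $i\prec j$.

Call $\pi$ *compatible* with $\prec$ if it lists $i$ before $j$ whenever $i\prec j$. The distribution is given by one and the same entire function on all compatible chambers, and it vanishes on the others.

Consequently any sum $\rho$ of our fractions determines entire functions $h_\pi$, one for each chamber, which depend linearly on $\rho$.

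*Step 2: a functional that vanishes at height at most $s$.* Define balanced commutators in noncommuting letters recursively. On one letter, the commutator is that letter. On $2^j$ letters, it is $\Gamma'\Gamma''-\Gamma''\Gamma'$, where $\Gamma'$ and $\Gamma''$ are the balanced commutators on the first and second halves $I'$ and $I''$.

Write the balanced commutator on $1,\dots,N$ as $\Gamma=\sum_\pi c_\pi\,\pi(1)\cdots\pi(N)$, and put

$$\Theta(\rho)=\sum_\pi c_\pi h_\pi.$$

For a forest order, let $\langle\Gamma\rangle$ be the sum of $c_\pi$ over compatible permutations. We claim that if $\langle\Gamma\rangle\ne0$, then the order has a greatest element and a chain of $s+1$ elements.

This is clear for $s=0$. For the induction step, restrictions of forest orders are forest orders, and

$$\langle\Gamma\rangle=\langle\Gamma'\rangle\langle\Gamma''\rangle(\chi'-\chi'').$$

Here $\chi'=1$ if no element of $I''$ is below an element of $I'$, and $\chi'=0$ otherwise. The number $\chi''$ is defined symmetrically.

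If the product is nonzero, both halves have greatest elements $a',a''$ and chains of $s$ elements. By symmetry, assume $\chi'=1$ and $\chi''=0$. Then $i\prec j$ for some $i\in I'$ and $j\in I''$. Since $i\preceq a'$, the elements $a'$ and $j$ are comparable. The condition $\chi'=1$ forces $a'\prec j\preceq a''$. Thus $a''$ is greatest and extends the chain in $I'$. This proves the claim.

By Step 1, the assumed representation of $\rho_*$ now gives $\Theta(\rho_*)=0$.

*Step 3: the value on the solution.* In the tree expansion of $\rho_*$, the denominators correspond to $\{1\}$ and to at most $N-1$ internal vertices. By Lemma 2.2, these sets can form a basis only if they form a chain starting at $\{1\}$. Hence $h_\pi=0$ unless $\pi(1)=1$, and in that case

$$h_\pi(\tau)=g''(0)^{N-1}\prod_{j=1}^N\gamma(\tau_{\pi(j)}-\tau_{\pi(j+1)}),\qquad\tau_{\pi(N+1)}:=0.$$

Here $\gamma$ is the inverse Laplace transform of $1/p$. It vanishes at zero to the exact order $\nu=\deg p-1\ge1$. The term of degree $N\nu$ in $\Theta(\rho_*)$ is therefore a nonzero constant times

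$$K(\tau)=\sum_{\pi(1)=1}c_\pi\prod_{j=1}^N(\tau_{\pi(j)}-\tau_{\pi(j+1)})^\nu.$$

It remains to prove that $K\ne0$.

Let $\mathcal V=\operatorname{Sym}^\nu\mathbb C^2$, an irreducible representation of $SL_2(\mathbb C)$. For $v\in\mathbb C^2$, define a functional by $l_v(w^\nu)=\det(w,v)^\nu$ and a rank one operator by $M_vx=l_v(x)v^\nu$. Put $v_i=(\tau_i,1)$.

The words of $\Gamma$ beginning with the letter $1$ sum to that letter followed by $\Gamma_0\Gamma_1\cdots\Gamma_{s-1}$. Here $\Gamma_j$ is the balanced commutator on $2^j+1,\dots,2^{j+1}$. Reversing all words changes a commutator at most by a sign. Substituting $M_{v_i}$ for the letter $i$, we obtain

$$K=\pm\,l_{(0,1)}\big(\Gamma_{s-1}(M)\cdots\Gamma_0(M)\,v_1^\nu\big). \tag{2.12}$$

Let $\mathfrak q_0$ be the span of the $M_v$, and let $\mathfrak q_{j+1}$ be the span of commutators of elements of $\mathfrak q_j$. By multilinearity, the values of $\Gamma_j(M)$ span $\mathfrak q_j$. These spaces are invariant under $SL_2(\mathbb C)$. They consist of traceless operators, since $l_v(v^\nu)=0$.

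By the Clebsch–Gordan formula, the traceless operators on $\mathcal V$ form a direct sum of irreducible representations of dimensions $3,5,\dots,2\nu+1$. The summand of dimension $2i+1$ contains $E_+^i$ and $E_-^i$, where $E_\pm$ are the raising and lowering operators.

The summands are pairwise nonisomorphic, so every nonzero invariant subspace contains one of them. Moreover, $[E_+^i,E_-^i]$ does not annihilate the highest weight vector when $1\le i\le\nu$. By induction, $\mathfrak q_j\ne0$ for all $j$. Irreducibility then shows that $\mathfrak q_j\mathcal V$ spans $\mathcal V$.

The vectors $v_1^\nu$ span $\mathcal V$, and the factors in (2.12) depend on disjoint sets of variables. Thus the vectors inside the parentheses in (2.12) span $\mathcal V$. Hence $K\ne0$, a contradiction. □

**Remark 2.6.** The construction in Lemma 2.4 combines Carleman's linearization [6] with the quadratic reduction of linear systems familiar from KAM theory and from Fer's expansion [7]. The vanishing of residues when the polar forms do not span is a basic fact about Jeffrey–Kirwan residues; see Brion and Vergne [5]. The correspondence between fractions, cones and compatible permutations is developed in [3]. For the facts about $SL_2$, see [8, Lecture 11].

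We can now state the main results.

**Theorem 2.7.** *Let (1.1) be semilinear, with $g(u)=cu^r+O(u^{r+1})$, $c\ne0$ and $r\ge2$. The following hold for every $s\ge0$.*

(i) *If $P$ is not of the form $p(\omega\cdot k)$, then $q(s)=1+(r-1)s$.*

(ii) *If $P(k)=p(\omega\cdot k)$, then $q(s)\ge2^s$. If also $r=2$ and $\deg P\ge2$, then $q(s)=2^s$.*

*Proof.* In case (i) a transversal pair exists and $b_r=r!\,c$ is a nonzero constant, so Lemma 2.3 applies. Part (ii) follows from Lemmas 2.1, 2.4 and 2.5. □

When $G$ contains derivatives, the equation may be a linear equation in disguise. A *formal local change of variables* is a series $\mathrm{id}+\sum_{j\ge2}\Psi_j$, where $\Psi_j$ is a homogeneous differential polynomial of degree $j$ with constant coefficients. These series form a group under composition.

**Theorem 2.8.** *Let $P$ be irreducible over $\mathbb C$, with $\deg P\ge2$, and let $G$ be any nonlinearity as in (1.1). Exactly one of the following holds.*

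(i) *There are formal local changes of variables $\Phi,\Psi$ such that $P(D)-G=\Phi\circ P(D)\circ\Psi$. In this case $q(1)=\infty$.*

(ii) *There is an integer $r\ge2$ such that $q(s)=1+(r-1)s$ for all $s\ge0$.*

*Proof.* Put $F_0=P(D)-G$, so that $u_*=F_0^{-1}$. Local changes of variables are methods with no rounds. Composing $F_0$ with them on either side therefore leaves $q(s)$ unchanged. In particular, (i) gives $q(1)=\infty$ and excludes (ii).

Let $V=\{P=0\}$. Then $(V,V)$ is a transversal pair. Suppose $G\ne0$, and let $G_r$ be its lowest nonzero term. Put $\kappa=k_1+\dots+k_r$ and

$$X_i=\{k_i\in V,\ \kappa\in V\}.$$

If $b_r$ does not vanish identically on $X_1$, then Lemma 2.3 gives (ii). Otherwise $b_r$ vanishes on every $X_i$, by symmetry.

The ring $\mathcal O=\mathbb C[k_1,\dots,k_r]/(P(\kappa))$ is a domain. So is $\mathcal O/(P(k_i))$, the coordinate ring of $V\times V\times\mathbb C^{d(r-2)}$. Thus each $P(k_i)$ is a prime element of $\mathcal O$ dividing $b_r$.

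For $j\ne i$, the projection $k_j:X_i\to\mathbb C^d$ has Zariski dense image. This is immediate if $r\ge3$ and follows from (2.5) if $r=2$. Hence none of these primes divides another, and their product divides $b_r$ in $\mathcal O$. We obtain

$$b_r=P(\kappa)\psi+P(k_1)\cdots P(k_r)\phi$$

with polynomials $\psi,\phi$. By averaging over permutations, we may take both symmetric.

Symmetric polynomials in $r$ frequencies correspond bijectively to homogeneous differential polynomials of degree $r$. Therefore

$$G_r(u)=P(D)\Psi_r(u)+\Phi_r(P(D)u)$$

for such differential polynomials $\Psi_r,\Phi_r$. The map

$$(\mathrm{id}+\Phi_r)\circ F_0\circ(\mathrm{id}+\Psi_r)$$

equals $P(D)$ up to terms of degree greater than $r$.

Repeat the argument with this map. If Lemma 2.3 applies at some stage, we obtain (ii). Otherwise the successive changes of variables converge as formal series and give (i). □

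The limitation in Theorem 2.7(i) persists when the coefficients of linear combinations are chosen by arbitrary rules.

**Corollary 2.9.** *Assume the hypotheses of Theorem 2.7(i), in the convergent case. For any $\varphi_1,\dots,\varphi_M\in\mathcal M_s$ there are $f\in\mathcal T$ and $c_0>0$ such that, for all small $\varepsilon$,*

$$\inf_{\lambda\in\mathbb C^M}\Big\|u_*(\varepsilon f)-\sum_j\lambda_j\varphi_j(\varepsilon f)\Big\|\ge c_0|\varepsilon|^{1+(r-1)s}.$$

*Proof.* Put $N=1+(r-1)s$. We may replace the $\varphi_j$ by their homogeneous components. Let $L\geq N$ bound their degrees, and let $\sigma_1,\dots,\sigma_n$ be a basis of the span of the symbols of those of degree $N$.

By Lemma 2.3, the functions $R_N,\sigma_1,\dots,\sigma_n$ are linearly independent. Their determinant at $n+1$ points $k^{(0)},\dots,k^{(n)}\in\mathbb C^{dN}$ is therefore a nonzero rational function of these points.

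Choose integer points where this determinant is nonzero and all symbols agree with their rational expressions. Require also that the frequencies $k_i^{(j)}$ satisfy no nontrivial integer relation with coefficients of modulus at most $L$. These conditions exclude only a proper algebraic subset.

Put $f=\sum_{i,j}e_{k_i^{(j)}}$. For each homogeneous map of degree $N$ under consideration, the Fourier coefficient of its value at the frequency $\sum_ik_i^{(j)}$ is its symbol at $k^{(j)}$. For the other degrees up to $L$, this coefficient vanishes.

Some linear combination $l$ of these Fourier coefficients thus annihilates all $\varphi_j(f)$ and $U_1(f),\dots,U_{N-1}(f)$, while $l(U_N(f))=1$. The functional $l$ is bounded on $\mathcal W$, and $l(u_*(\varepsilon f))=\varepsilon^N+O(\varepsilon^{N+1})$. The estimate follows. □

The preceding results concern the limit $f\to0$. We next treat data of fixed size for the Schrödinger symbol

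$$P(k)=1+2\big(k'-(k'')^2\big),\qquad k=(k',k'')\in\mathbb Z^2, \tag{2.13}$$

and $g(u)=u^2$. The values of $P$ are odd integers, so $\|T\|=1$ on $\mathcal W$. We regard $v=Tf$ as the datum. For $\|v\|<1/4$, the solution of $u=v+Tu^2$ is given by its convergent series.

**Theorem 2.10.** *Consider (2.13) with $g(u)=u^2$, and let $0<\delta<1/4$. Let $\varphi$ be a holomorphic map from a neighborhood of $\{\|v\|\le\delta\}\subset\mathcal W$ into $\mathcal W$. Suppose that its Taylor terms, as maps of $v$, belong to $\mathcal M_s$ and are built using only bounded multipliers that are rational outside a finite set. Then*

$$\sup_{\|v\|\le\delta}\|\varphi(v)-u_*\|\ge\frac12\Big(\frac{2\delta}{s+2}\Big)^{s+2}. \tag{2.14}$$

*Proof.* Put $n=s+1$. Take nonzero integers $\eta_0,\dots,\eta_n$, a large integer $\lambda$, $t_0=0$, and $t_1,\dots,t_n\in\{0,-1\}$. Define $k_0,\dots,k_n$ by

$$k_0+\dots+k_j=\xi_j:=(\lambda^2\eta_j^2+t_j,\ \lambda\eta_j).$$

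Then $P(\xi_j)=1+2t_j=\pm1$. As in (2.6),

$$k_S=\Big(\lambda^2\sum c_j\eta_j^2+\sum c_jt_j,\ \lambda\sum c_j\eta_j\Big).$$

If $S\neq\emptyset$ is not an initial segment, then at least two $c_j$ are nonzero. The map $\eta\mapsto(\sum c_j\eta_j^2,\sum c_j\eta_j)$ then has Zariski dense image.

Give $k'$ weight two and $k''$ weight one. Consider $P$ and the nonzero numerators and denominators of the multipliers occurring in the Taylor term of degree $n+1$. Fix $\eta$ so that none of their leading weighted homogeneous parts vanishes at any of the points $(\sum c_j\eta_j^2,\sum c_j\eta_j)$ just described.

Now let $\lambda\to\infty$. Every $k_S$ with $S\neq\emptyset$ tends to infinity. If $S$ is not an initial segment, then $1/P(k_S)\to0$. For such $S$, each bounded multiplier $m(k_S)$ has a limit determined by the leading parts, and this limit is independent of $t$. Bounded free multipliers are constant outside a finite set.

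For a symbol $\sigma$, put

$$\Theta_\lambda(\sigma)=2^{-n}\sum_{t\in\{0,-1\}^n}\Big(\prod_{j=1}^n(1+2t_j)\Big)\sigma(k_0,\dots,k_n).$$

By (2.3), for large $\lambda$ the symbol of $\varphi$ is a finite linear combination of products of bounded factors $m(k_S)$, over laminar families of height at most $s$. Each family omits one of the $n$ segments $\{0,\dots,j\}$ with $j\ge1$. Changing the corresponding $t_j$ changes the product by $o(1)$. Hence $\Theta_\lambda(\sigma(\varphi))\to0$.

The symbol of $u_*$ as a function of $v$ is a sum over binary trees of $2^n\prod1/P(k_S)$, where $S$ runs over the internal vertices. All terms tend to zero except the one whose internal vertices are initial segments. That term equals $2^n\prod(1+2t_j)$, so $\Theta_\lambda(\sigma(u_*))\to2^n$.

It follows that $\sup_k|\sigma(\varphi-u_*)|\ge2^n$. Apply Cauchy's estimate to $v=\sum a_ie_{k_i}$ on the polydisc $|a_i|\le\delta/(n+1)$. The supremum of the error is at least $2^n(\delta/(n+1))^{n+1}$, which is (2.14). □

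**Remark 2.11.**

(a) In Theorem 2.7(i) and Theorem 2.8(ii), an iteration with boundedly many rounds per step has order $O(n)$ after $n$ steps. It cannot have order $\rho^n$ for any $\rho>1$, however many auxiliary functions it carries. In Theorem 2.10, with $\delta$ fixed, uniform accuracy $\epsilon$ requires at least a constant times $\log(1/\epsilon)/\log\log(1/\epsilon)$ rounds.

(b) Start (1.2) with $u_0=0$ and $B_0=T$. Let $A_n$ be $F'(u_n)$, or differ from it by multiplication by a constant multiple of $F(u_n)$. With $A_*=F'(u_*)$, we have

$$I-B_{n+1}A_*=(I-B_nA_*)^2+B_n(A_{n+1}-A_*)B_nA_*.$$

Together with Taylor's formula, this shows inductively that $u_n-u_*$ and $I-B_nA_*$ are $O(f^{2^n})$. Recursive evaluation of $u_n$ takes $1+2+\dots+2^{n-1}=2^n-1$ rounds. Under Theorem 2.7(i) with $r=2$, no method with fewer rounds has this order. The exponential cost of the recursion is therefore exactly optimal.

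(c) Lemma 2.3 and (2.1) remain valid if $P$ has integer zeros, provided that $T$ is defined as zero on those modes and $u_*$ solves $u=T(f+G(u))$. The rational symbols are unchanged. Restricting to real-valued data does not change $q(s)$, since a complex polynomial map is determined by its values on real data.

(d) The model concerns formulas valid at all frequencies. It does not cover a fixed finite mesh, nonrational multipliers, multigrid methods or variable coefficient solves. In Lemma 2.4, the number of simultaneous solves may grow with $s$. That lemma asserts an order for each $s$, and does not assert convergence as $s\to\infty$ for fixed $f$.

## 3. Numerical Examples

The values below are exact consequences of Section 2.

**Example 3.1.** Consider $-\Delta u+u=u^2+f$ on $\mathbb T^d$. For $d=1$, this is a forced periodic analogue of the boundary value problem in [1, Example 3.2]. The symbol $1+k\cdot k$ has the form $p(\omega\cdot k)$ only when $d=1$. By Theorem 2.7, the least numbers of rounds are as follows.

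| Order | 2 | 4 | 16 | 256 |
|---|---|---|---|---|
| $d=1$ | 1 | 2 | 4 | 8 |
| $d\ge2$ | 1 | 3 | 15 | 255 |

The first saving in dimension one reflects the identity

$$\frac1{z_1(z_1+z_2)(z_1+z_2+z_3)}=\frac1{z_1(z_1+z_2)z_3}-\frac1{z_1z_3(z_1+z_2+z_3)}.$$

This is integration by parts, and it replaces height three by height two. The first row also applies to $-(\omega\cdot\nabla)^2u+u=u^2+f$ on any torus, for real $\omega\ne0$.

**Example 3.2.** With unit viscosity and a suitable sign convention, the steady Navier–Stokes equations on $\mathbb T^2$ have the stream function form

$$\Delta^2u=u_{x_1}\Delta u_{x_2}-u_{x_2}\Delta u_{x_1}+f,$$

where $u$ and $f$ have mean zero. Here $P(k)=(k\cdot k)^2$ and

$$b_2(k,l)=\det(k,l)\,(l\cdot l-k\cdot k).$$

The lines $V_0=\{(\alpha,i\alpha)\}$ and $V_1=\{(\beta,-i\beta)\}$ form a transversal pair. For $k=(\alpha,i\alpha)$ and $k+l=(\beta,-i\beta)$, we get $b_2=8i\alpha^2\beta^2$. Exchanging the lines changes the sign.

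Lemma 2.3 and Remark 2.11(c) give $q(s)=s+1$. Thus the iteration that solves one Stokes problem per step has maximal order.

**Example 3.3.** Let $P(D)=1-\Delta$ and $d\ge2$, so that Theorem 2.8 applies.

If $G(u)=(P(D)u)^2$, then $w=P(D)u$ solves the pointwise equation $w-w^2=f$. Hence $q(1)=\infty$.

If $G(u)=(P(D)u)^2+u^3$, compose $P(D)-G$ on the left with the inverse of $w\mapsto w-w^2$. The result is $P(D)u-u^3$ up to terms of degree at least four. Lemma 2.3 gives $q(s)=2s+1$.

If $G(u)=\nabla u\cdot\nabla u$, then $b_2(k,l)=-2k\cdot l$. For $k\cdot k=-1$ and $l=-2k$, both $k$ and $k+l$ are zeros of $P$, and $b_2=-4$. Hence $q(s)=s+1$.
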